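# On polytopes with large facets and the generation of linear extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a polytope in $\mathbb R^n$. Give each facet a weight proportional to the volume of the pyramid joining it to the centroid, the total weight being $n$. We show that the distances from a random point of $Q$ to the facets of weight at least $w$, each divided by its mean, have a covariance matrix of norm at most $\Phi=(w^{-1}\log n)^{O(\log\log n)}$. This gives an isoperimetric inequality in the Euclidean metric defined by these facets, provided that their normals span $\mathbb R^n$. For a poset whose order polytope has $m$ facets, all of weight at least $w$, we deduce a Markov chain generator of linear extensions with constant spectral gap. After nearly quadratic preprocessing, its expected cost per step is $m\Phi$ up to logarithms. We also obtain subpolynomial bounds on the fluctuations of random Lipschitz functions on tori of fixed dimension at least two.

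## 1. An isoperimetric inequality for polytopes and a fast generator of linear extensions

Let $A$ be a poset on $\{1,\dots,n\}$; we assume $n\ge16$ throughout. Adjoin a least element $\hat0$ and a greatest element $\hat1$, and put $x_{\hat0}=0$, $x_{\hat1}=1$. The order polytope of $A$ is

$$Q=\{x\in\mathbb R^n \mid x_i\le x_j \text{ whenever } i<j\}.$$

Its facets correspond to the covering pairs $e=(i,j)$ of the extended poset. Sorting the coordinates of a uniform point of $Q$ gives a uniform linear extension of $A$ [St].

Karzanov and Khachiyan [KK] used an isoperimetric inequality on $Q$ to generate nearly uniform linear extensions in polynomial time. The conductance bound that they conjectured was proved in [DF]. The cost of one extension was later reduced to $O(n^3\log n)$ [BD, Wi], and recently to $O(n^2\log n)$ [Wa]. The last three results use adjacent transpositions, and two random extensions may be of order $n^2$ such transpositions apart. We shall use a metric adapted to the poset instead.

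Consider first an arbitrary polytope $Q\subset\mathbb R^n$ with nonempty interior, and a uniform point $X\in Q$. For a facet $e$, let $s_e$ be the affine function that vanishes on $e$ and equals $1$ at the centroid. We call $s_e$ the *slack* of $e$ and denote its gradient by $a_e$. The *weight* of $e$ is

$$w_e=n\,\frac{\operatorname{vol}\operatorname{conv}(e\cup\{\text{centroid}\})}{\operatorname{vol}Q}. \tag{1.1}$$

Equivalently, $w_e$ is the density of $s_e(X)$ at $0$. Weights are affine invariants, and $\sum_e w_e=n$. Every facet of a cube has weight $1/2$, and every facet of a simplex has weight $n/(n+1)$.

For an order polytope, let $r_i$ be the average rank of $i$, with $r_{\hat0}=0$ and $r_{\hat1}=n+1$. Conditioning on the linear extension gives

$$\mathbb E(X_j-X_i)=\frac{r_j-r_i}{n+1},\qquad 
w_{(i,j)}=\frac{n(r_j-r_i)}{n+1}\,\Pr\{j\text{ immediately follows }i\}. \tag{1.2}$$

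Our generator is the following billiard walk (cf. [GP]). The Euclidean metric and the parameter $\tau$ will be chosen below.

> **Input** a point $x\in Q$;
> choose a standard Gaussian velocity and an exponential time of mean $\tau$;
> move $x$ for this time along straight lines, reflecting at the facets;
> **Output** the new point $x$ and the order of its coordinates.

We count arithmetic operations on reals and draws of standard random variables at unit cost. The poset is given by its comparability table and its list of covering pairs. The letter $C$ denotes absolute constants, which may differ between occurrences, and

$$\Phi=\Phi(n,w)=(w^{-1}\log n)^{C\log\log n},\qquad 0<w\le1 .$$

In particular, $\Phi=n^{o(1)}$ whenever $1/w$ is bounded by a power of $\log n$.

**Theorem 1.** *Suppose that all $m$ facets of the order polytope of $A$ have weight at least a given number $w$, and let $0<\beta<1/3$. With probability at least $1-\beta$, a preprocessing of $n^2\log^{O(1)}(n/\beta)$ operations finds a metric and a parameter $\tau$ with the following properties.*

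*(a) The billiard walk is reversible for the uniform distribution on $Q$, and its spectrum on functions of mean zero lies in $[0,3/4]$.*

*(b) From a uniform point, a step can be computed in $m\,\Phi\log^{O(1)}(1/\beta)$ expected operations, with failure probability at most $\beta$.*

Along a stationary trajectory, therefore, all the linear extensions are uniform. Any two statistics of extensions $k$ steps apart have correlation at most $(3/4)^k$. This is what is needed to estimate average ranks from a single trajectory, as in [KK]. We do not claim independence in total variation.

**Remark 1.** Suppose that $j\in A$ has $\Delta$ lower covers. The distance $g$ from $X_j$ to the highest of them has a nonincreasing density, so this density is at least $1/(2\mathbb Eg)$ at $0$. It is also the sum of the densities at $0$ of the $\Delta$ differences $X_j-X_i$, and each of these differences has mean at least $\mathbb Eg$. Hence some facet $(i,j)$ has weight at least $1/(2\Delta)$. All of them do if the automorphisms fixing $j$ act transitively on its lower covers. Dually, every facet $(i,\hat1)$ has weight at least $1/2$.

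For example, take an arc-transitive graph of bounded degree, such as a discrete torus of fixed dimension. Stack any number of copies of its vertex set, and put $(a,k)<(b,k+1)$ for each edge $ab$. For these posets, and for Boolean lattices, a step costs $n^{1+o(1)}$. We have not been able to remove the assumption on the weights, and Theorem 1 does not give almost linear cost for every poset.

Theorem 1 rests on the following inequality, which is the main result of the paper. It makes no assumption on the facets outside $I$.

**Theorem 2.** *Let $Q\subset\mathbb R^n$ be any polytope with nonempty interior, and let $I$ be a set of its facets, each of weight at least $w$. Then for all real coefficients $c_e$,*

$$\operatorname{Var}\sum_{e\in I}c_es_e(X)\le\Phi\sum_{e\in I}c_e^2 . \tag{1.3}$$

*If $L_I=\sum_{e\in I}a_ea_e^T$ is nonsingular, then in the Euclidean metric $|v|^2=v^TL_Iv$ every surface $S$ dividing $Q$ into parts $U$ and $V$ satisfies*

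$$\operatorname{area}S\ge\min(\operatorname{vol}U,\operatorname{vol}V)/\Phi. \tag{1.4}$$

**Remark 2.** In this metric the cube has diameter of order $\sqrt n$, so the diameter inequality of [KK] loses a power of $n$. Klartag's theorem [Kl] replaces the diameter by the square root of the norm of the covariance matrix, but does not estimate that norm. Bounding the norm by the trace gives (1.3) with $n/w$ in place of $\Phi$. Some dependence on $w$ is necessary: the product of a regular $k$-gon and a cube has $w=2/k$ and requires a constant of order $k$.

The form $L_I$ is related to the ellipsoid of [LYZ] and to the Hessian of the logarithmic barrier at the centroid. The closest earlier estimates that we know are those of [KM] for symmetric bodies and [GSTY] for the barrier metric. Both have a polynomial dependence on the dimension or on the number of facets.

*Proof of Theorem 2.* The idea is as follows. A direction of large variance changes many slacks together. Conditioning on the few directions of this kind cannot move $X$ away from many large facets (Lemma 1). The facets that remain close then force the density to be strongly curved in those directions (Lemma 2). So there must be many such directions, and repeating the argument contradicts the bound on the trace (Lemma 3).

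We use Prékopa's theorem that marginals of log-concave functions are log-concave, together with the following known facts.

**(F1)** [Kl] If a log-concave probability measure $\mu$ on $\mathbb R^n$ has covariance at most $\theta\,\mathrm{Id}$, then each set $U$ has boundary measure at least $\min(\mu(U),1-\mu(U))/(C\sqrt{\theta\log n})$. Consequently $\operatorname{Var}g\le C\theta\log n\,\mathbb E|\nabla g|^2$. Also, conditioning on an event of probability $q$ changes the mean of a 1-Lipschitz function by at most $C\sqrt{\theta\log n}\,\log(2/q)$ [Le].

**(F2)** [Le] Let $\nu$ be a Gaussian measure of identity covariance conditioned on a convex body. Let $\nu_B$ denote $\nu$ conditioned on $B$. Then $W_2(\nu_B,\nu)^2\le2\log(1/\nu(B))$, where $W_2$ is the quadratic transport distance. For a unit vector $u$, the $\nu_B$-mean of $|u\cdot(x-\mathbb E_\nu x)|$ is at most $C\sqrt{\log(2/\nu(B))}$.

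**(F3)** [CMS] If $\nu$ is log-concave and $(X_0,X_1)$ is the $W_2$-optimal coupling of $\nu_B$ and $\nu_{B'}$, then for $0\le\theta\le1$ the point $(1-\theta)X_0+\theta X_1$ has density at most $1/\min(\nu(B),\nu(B'))$ with respect to $\nu$.

**(F4)** We have $s_e\le n+1$ on $Q$ and $\operatorname{Var}s_e(X)\le1$. If $X$ has mean $0$ and identity covariance, then $Q$ lies in the ball of radius $n+1$ [KLS].

We also need an elementary estimate. Let $f$ be a log-concave density on $[0,\infty)$ with mean $h$, and suppose that $f(u_0)\ge p$. Then

$$h\le u_0+3/\sqrt{p\max f}. \tag{1.5}$$

Indeed, let $u_1$ be a mode. If $u_1>u_0$, then $f\ge\sqrt{p\max f}$ on the upper half of $[u_0,u_1]$, so $u_1-u_0\le2/\sqrt{p\max f}$. The tail function of $f$ is log-concave and has slope $-\max f$ at $u_1$. Its integral beyond $u_1$ is therefore at most $1/\max f$, and (1.5) follows. Taking $u_0=0$, we get

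$$\text{the density of }s_e(X)\text{ is at most }9/w\quad\text{for }e\in I. \tag{1.6}$$

Below, $D(\cdot\|\cdot)$ denotes relative entropy.

**Lemma 1.** *Let $\mu'$ be a probability measure on $Q$ with a positive continuous log-concave density, and let $\lambda_e$ be the density of $s_e$ at $0$ under $\mu'$. For any probability measure $\nu$ and any $p,\zeta\in(0,1]$, the number of facets satisfying*

$$\lambda_e\ge p,\qquad \nu\{s_e\le\zeta\}\le p\zeta/4$$

*is at most $5D(\nu\|\mu')/(p\zeta)$.*

*Proof.* Let $S$ be the set of these facets. For $S'\subseteq S$, the function

$$u\mapsto\mu'\{s_e\ge u\text{ for all }e\in S'\}$$

is log-concave and equals $1$ at $u=0$. Distinct facets overlap in zero area, so its right derivative at $0$ is $-\sum_{e\in S'}\lambda_e$. Its value at $\zeta$ is thus at most $\exp(-p\zeta|S'|)$.

Let $N(x)$ count the facets $e\in S$ with $s_e(x)\le\zeta$. Averaging over all subsets $S'$ gives

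$$\mathbb E_{\mu'}2^{-N}\le\Big(\frac{1+\exp(-p\zeta)}2\Big)^{|S|}\le \exp(-3p\zeta|S|/8).$$

By the variational inequality for entropy,

$$D(\nu\|\mu')\ge-(\log2)\,\mathbb E_\nu N-\log\mathbb E_{\mu'}2^{-N}\ge\Big(\frac38-\frac{\log2}4\Big)p\zeta|S|\ge \frac{p\zeta|S|}5 .\qquad\square$$

**Lemma 2.** *Let $H$ be positive definite, with $L_I\preceq tH$. Let $\nu$ have density proportional to $\exp(-\frac12(x-y)^TH(x-y))$ on $Q$, and put $J=H-H\operatorname{Cov}(\nu)H$. Suppose that $1/n\le\zeta\le\delta/2\le1/2$ and $1/(8n)\le p\le1$. Call $e\in I$ active if*

$$\nu\{s_e\le\zeta\}\ge p\zeta\quad\text{and}\quad\mathbb E_\nu s_e\ge\delta .$$

*Put $\Gamma=C(p\delta)^{-2}\log^2n$. Then there are vectors $d_e$ with $|d_e|^2\le\Gamma$ such that for every $v\in\mathbb R^n$,*

$$\sum_{e\text{ active}}\big(a_e\cdot v-\zeta\, d_e\cdot H^{1/2}v\big)^2\le\Gamma t\;v^TJv. \tag{1.7}$$

*Proof.* After the substitution $x\mapsto H^{1/2}x$ we may assume $H=\mathrm{Id}$. All expectations in this proof are under $\nu$. Write $\bar x=\mathbb Ex$.

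*First step.* There is a vector field $F\in H^1(Q;\mathbb R^n)$ such that

$$\mathbb E\,F\cdot\nabla\psi=\operatorname{Cov}(v\cdot x,\psi)\quad\text{for all Lipschitz }\psi, \tag{1.8}$$

$$\mathbb E\|\nabla F\|_{HS}^2+\mathbb E|F-v|^2\le v^TJv, \tag{1.9}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

For a smooth convex body in place of $Q$, solve

$$-\Delta\varphi+(x-y)\cdot\nabla\varphi=v\cdot(x-\bar x)$$

with Neumann conditions, and put $F=\nabla\varphi$. Then (1.8) holds, and its linear case gives $\mathbb EF=\operatorname{Cov}(\nu)v$. In the Bochner–Reilly formula (see [KM]) the boundary term is nonnegative by convexity, so

$$\mathbb E\|\nabla F\|_{HS}^2+\mathbb E|F|^2\le v^T\operatorname{Cov}(\nu)v .$$

Expanding $|F-v|^2$ gives (1.9). For $Q$ itself, take smooth convex bodies decreasing to $Q$ and pass to a weak limit of their fields in $H^1(Q)$.

*Second step.* Fix an active facet $e$, and let $B_j=\{j\zeta\le s_e<(j+1)\zeta\}$ and $\nu_j=\nu(B_j)$. By (F4), only $j\le n(n+1)$ can occur. We claim that for $g\in H^1(Q)$,

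$$\big(\mathbb E[g\mid B_0]-\mathbb Eg\big)^2\le C(p\delta)^{-2}\log^2n\;\mathbb E|\nabla g|^2 . \tag{1.10}$$

It suffices to treat smooth $g$. The density of $s_e$ is at least $p$ somewhere in $[0,\zeta]$. By (1.5), it is at most $36/(p\delta^2)$ everywhere. Hence $\nu_j/\nu_0\le36(p\delta)^{-2}$.

For $j\ge1$ with $\nu_j>0$, couple $\nu_{B_0}$ and $\nu_{B_j}$ optimally, and let $\omega_j$ be their $W_2$-distance. At time $\theta$ the interpolating point has slack in $[\theta j\zeta,\theta j\zeta+\zeta]$. A given slack lies in this range for a set of times $\theta$ of length at most $1/j$. Thus (F3) and the Cauchy–Schwarz inequality give

$$\big(\mathbb E[g\mid B_j]-\mathbb E[g\mid B_0]\big)^2\le\frac{\omega_j^2\;\mathbb E|\nabla g|^2}{j\min(\nu_0,\nu_j)} .$$

Average the differences with weights $\nu_j$. By Cauchy–Schwarz again, the left side of (1.10) is at most

$$\Big(\sum_{j\ge1}\nu_j\omega_j^2\Big)\Big(\sum_{j\ge1}\frac{\nu_j}{j\min(\nu_0,\nu_j)}\Big)\mathbb E|\nabla g|^2 .$$

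By (F2), $\omega_j^2\le4\log(1/\nu_0)+4\log(1/\nu_j)$, so the first sum is $O(\log n)$. The second is $O((p\delta)^{-2}\log n)$. This proves (1.10).

*Third step.* Apply (1.8) to $\psi=(\zeta-s_e)_+$. We obtain

$$\mathbb E[a_e\cdot F\mid B_0]=\zeta\,d_e\cdot v,\qquad d_e=-\mathbb E\big[(1-s_e/\zeta)(x-\bar x)\mid B_0\big].$$

The vector $d_e$ does not depend on $v$, and $|d_e|^2\le C\log n$ by (F2). Now

$$a_e\cdot v-\zeta\,d_e\cdot v=a_e\cdot(v-\mathbb EF)+\big(\mathbb E[a_e\cdot F]-\mathbb E[a_e\cdot F\mid B_0]\big).$$

Square this, use (1.10) with $g=a_e\cdot F$, and sum over the active facets. Since $L_I\preceq t\,\mathrm{Id}$, we have

$$\sum_e\big(a_e\cdot(v-\mathbb EF)\big)^2\le t\,\mathbb E|F-v|^2,\qquad\sum_e|\nabla(a_e\cdot F)|^2\le t\|\nabla F\|_{HS}^2 .$$

Thus (1.7) follows from (1.9). $\square$

Inequality (1.3) is affine invariant, so assume from now on that $X$ has mean $0$ and identity covariance. Then $|a_e|\le1$, and (1.3) states that $M=\|L_I\|$ is at most $\Phi$. Since $M\le|I|\le n/w$, the case $w<1/n$ is immediate. We therefore assume $w\ge1/n$ and $M\ge1$. In particular, $M\le|I|\le n^2$.

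For $I'\subseteq I$ and an integer $1\le r\le n$, let $T(I',r)$ be the mean of the $r$ largest eigenvalues of $L_{I'}$. Put $\rho(I',r)=|I'|/r$. Taking the trace shows that

$$T(I',r)\le\rho(I',r). \tag{1.11}$$

**Lemma 3.** *There is a number $K=(w^{-1}\log n)^{O(1)}$, $K\ge2$, with the following property. If $T(I',r)\ge K^8\sqrt M$, then there are $I''\subseteq I'$ and $r''$ such that*

$$T(I'',r'')\ge T(I',r)/K,\qquad\rho(I'',r'')\le\rho(I',r)^{7/8}.$$

*Proof.* Write $L$, $T$, $\rho$ for $L_{I'}$, $T(I',r)$, $\rho(I',r)$. Put

$$c=\frac1{C\log n},\qquad\varepsilon=\frac{c^2}{100},\qquad\sigma=\frac{\varepsilon^2}{C\log^3n},\qquad\delta=\frac{\varepsilon w}{36},$$

with the constants large enough for (1.12) and (1.16) below. Let $\Gamma\ge1$ be the number in Lemma 2 for this $\delta$ and for $p=w/8$. Define

$$K=\max\Big\{\frac{200\,\Gamma}{\sigma c^2},\ \frac{240\log n}{c^2w},\ \frac2\delta\Big\},\qquad t=\frac{c^2T}{200\,\Gamma},\qquad\zeta=\rho^{-1/2}.$$

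Our assumptions and (1.11) give $\sqrt M\le t\le T$, $\sigma t\ge T/K$ and $1/n\le\zeta\le\delta/2$.

*Two observations of $X$.* We condition on Gaussian observations, as in Eldan's stochastic localization [El]. Let $N$ be the number of eigenvalues of $L$ that exceed $\sigma t$. Let $H_1$ equal $L/t$ on the span of their eigenvectors, and $0$ on its orthogonal complement. Then $H=\sigma\,\mathrm{Id}+H_1$ satisfies $L\preceq tH$. With independent standard Gaussian vectors $Z'$ and $Z''$, put

$$Y'=X+\sigma^{-1/2}Z',\qquad Y''=H_1^{1/2}X+Z'',\qquad Y=H^{-1}(\sigma Y'+H_1^{1/2}Y'').$$

Let $\mu'$ be the law of $X$ given $Y'$, and let $\nu$ be its law given both $Y'$ and $Y''$. Then $\nu$ is the measure of Lemma 2 with $y=Y$.

The first observation seldom makes a large facet small. Let $\lambda_e$ be the density of $s_e$ at $0$ under $\mu'$. We claim that

$$\Pr\{\lambda_e<w/2\}\le\varepsilon\qquad\text{for }e\in I. \tag{1.12}$$

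Let $X_e$ be uniform on the facet $e$. A uniform point of the pyramid in (1.1) has the form $\theta X_e$, where $\mathbb E(1-\theta)=1/(n+1)$. By (F4), its mean distance from $X_e$ is at most $1$. The pyramid has probability at least $n^{-2}$. By (F1) and Kantorovich duality, $X_e$ and $X$ can therefore be coupled at mean distance $O(\log^{3/2}n)$.

Let $q_e$ and $q$ be the densities of $X_e+\sigma^{-1/2}Z'$ and $Y'$. The coupling shows that their total variation distance is $O(\sigma^{1/2}\log^{3/2}n)$, which is at most $\varepsilon/2$. Bayes' formula gives $\lambda_e=w_e\,q_e(Y')/q(Y')$, and (1.12) follows.

The second observation carries little information. The quantity $\mathbb ED(\nu\|\mu')$ is the mutual information of $X$ and $Y''$ given $Y'$. It is at most the mutual information of $X$ and $Y''$. Since the Gaussian law has the largest entropy for a given covariance,

$$\mathbb ED(\nu\|\mu')\le\tfrac12\log\det(\mathrm{Id}+H_1)\le N\log n. \tag{1.13}$$

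Also, Markov's inequality and (1.6) give

$$\Pr\{\mathbb E_\nu s_e<\delta\}\le2\Pr\{s_e(X)\le2\delta\}\le\varepsilon. \tag{1.14}$$

*Directions of small curvature.* The vector $Y-X$ is Gaussian with covariance $H^{-1}$ and is independent of $X$. So $Y$ has a smooth positive log-concave density and covariance $B=\mathrm{Id}+H^{-1}$. The Hessian of minus the logarithm of this density is the matrix $J=J(Y)$ of Lemma 2. Put

$$R=(\mathrm{Id}+B^{1/2}JB^{1/2})^{-1}. \tag{1.15}$$

Then

$$0\preceq R\preceq\mathrm{Id},\qquad\mathbb ER\succeq c\,\mathrm{Id}. \tag{1.16}$$

The last inequality is a variant of the Brascamp–Lieb inequality. To prove it, let $\mathcal L$ be the weighted Laplacian of the law of $\tilde Y=B^{-1/2}Y$. For smooth compactly supported $\varphi$, Bochner's formula and (F1) give, respectively,

$$\mathbb E(\mathcal L\varphi)^2\ge\mathbb E\,\nabla\varphi^TB^{1/2}JB^{1/2}\nabla\varphi,\qquad\mathbb E(\mathcal L\varphi)^2\ge\frac{\mathbb E|\nabla\varphi|^2}{C\log n}.$$

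Hence $\mathbb E(\mathcal L\varphi)^2\ge c\,\mathbb E\,\nabla\varphi^TR^{-1}\nabla\varphi$. For a unit vector $u$, it follows that

$$\big(\mathbb E\,(u\cdot\tilde Y)\mathcal L\varphi\big)^2=(\mathbb E\,u\cdot\nabla\varphi)^2\le c^{-1}\,\mathbb E\,u^TRu\;\;\mathbb E(\mathcal L\varphi)^2 .$$

The functions $\mathcal L\varphi$ are dense among the square integrable functions of mean zero [CFM], and $u\cdot\tilde Y$ has variance $1$. This proves (1.16).

Let $u_1,\dots,u_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $L$. Let $V$ be the random $n\times r$ matrix with columns $v_k=B^{1/2}Ru_k$, and put $b_e=V^Ta_e$. From (1.15) we get

$$v_k^TJv_k\le1,\qquad\|V\|^2\le2/\sigma,\qquad\|H^{1/2}V\|^2\le1+\|H\|\le3t. \tag{1.17}$$

The matrices $L$, $H$, $B$ commute, and $BL\preceq L+t\,\mathrm{Id}$. The matrix $B^{-1/2}V$ has norm at most $1$ and rank at most $r$. Finally, $u_k\cdot\mathbb Ev_k\ge c$ by (1.16). Therefore

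$$\sum_{e\in I'}\mathbb E|b_e|^2\le r(T+t)\le2rT,\qquad\sum_{e\in I'}|\mathbb Eb_e|^2\ge c^2rT. \tag{1.18}$$

Let $I_1=\{e\in I'\mid\mathbb E|b_e|^2>2T\rho^{-3/4}\}$ and $I_2=I'\setminus I_1$. Then $|I_1|\le r\rho^{3/4}$. One of these sets contributes at least $c^2rT/2$ to the second sum in (1.18).

*Case 1: the set $I_1$ does.* Its contribution is $\operatorname{tr}\big((\mathbb EV)^TL_{I_1}\mathbb EV\big)$, which is at most $(2/\sigma)\,r\,T(I_1,r)$. Hence $T(I_1,r)\ge\sigma c^2T/4\ge T/K$, and $(I_1,r)$ is the required pair.

*Case 2: the set $I_2$ does.* For each $e\in I_2$, at least one of three events occurs:

1. $e$ is active for $\nu$;
2. $\lambda_e<w/2$ or $\mathbb E_\nu s_e<\delta$;
3. $\lambda_e\ge w/2$ and $\nu\{s_e\le\zeta\}<w\zeta/8$.

Denote the probabilities of the last two events by $\pi_e$ and $\pi'_e$. By Cauchy–Schwarz,

$$\tfrac13|\mathbb Eb_e|^2\le\mathbb E\big[|b_e|^2;\ e\text{ active}\big]+(\pi_e+\pi'_e)\,\mathbb E|b_e|^2 . \tag{1.19}$$

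Apply Lemma 2 to the set $I'$ and to each $v_k$. Using (1.17) and $\zeta^2|I'|=r$, we obtain

$$\sum_{e\text{ active}}|b_e|^2\le2\Gamma tr+2\zeta^2\sum_{e\text{ active}}|V^TH^{1/2}d_e|^2\le8\Gamma tr .$$

By (1.12) and (1.14), $\pi_e\le2\varepsilon$. Lemma 1 with $p=w/2$, together with (1.13), gives $\sum_e\pi'_e\le10N\log n/(w\zeta)$. Summing (1.19) over $I_2$ now yields

$$\frac{c^2rT}6\le8\Gamma tr+4\varepsilon rT+\frac{20\,TN\log n}{w\,\rho^{1/4}} .$$

Each of the first two terms on the right equals $c^2rT/25$. Therefore

$$N\ge\frac{c^2w}{240\log n}\,r\rho^{1/4}\ge\frac{r\rho^{1/4}}K .$$

Thus $\rho(I',N)\le K\rho^{3/4}\le\rho^{7/8}$, because $\rho\ge T\ge K^8$. Also $T(I',N)\ge\sigma t\ge T/K$. So $(I',N)$ is the required pair. $\square$

To finish, start from the pair $(I,1)$, for which $T=M$ and $\rho\le n^2$. Choose $j=O(\log\log n)$ with $(n^2)^{(7/8)^j}\le2$. If $M\ge K^{2(j+8)}$, then Lemma 3 applies $j$ times in succession. It produces a pair with $T\ge K^8$ and $\rho\le2$, contrary to (1.11). Hence $M<K^{2(j+8)}$, which proves (1.3).

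In coordinates where $L_I=\mathrm{Id}$, inequality (1.3) gives $\operatorname{Cov}X\preceq\Phi\,\mathrm{Id}$. So (1.4) follows from (F1). $\square$

We now return to linear extensions.

*Proof of Theorem 1.* We choose the metric, bound the spectral gap, and then bound the cost of a step.

*The metric.* For a facet $e=(i,j)$, put $h_e=\mathbb E(X_j-X_i)$. By [Wa], a linear extension within total variation distance $\eta$ of uniform costs $O(n^2\log(n/\eta))$ operations. Assigning sorted uniform numbers to its elements gives an equally accurate point of $Q$. The variables $s_e(X)$ are nonnegative and log-concave with mean $1$, so they have uniformly exponential tails. Hence, with probability at least $1-\beta$, averaging $O(\log(n/\beta))$ such points gives estimates $\hat h_e$ within a factor of $2$ of every $h_e$.

Identify $\hat0$ and $\hat1$ in the Hasse diagram, take this vertex as the root, and give each edge $e$ the length $\hat h_e^2$. The *stretch* of $e$ in a spanning tree is the tree distance between its ends divided by its length. By [EEST], a spanning tree of total stretch $m\log^{O(1)}n$ can be found in $m\log^{O(1)}n$ operations.

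For each tree edge $f$ take the coordinate

$$z_f=(x_{\text{child}}-x_{\text{parent}})/\hat h_f ,$$

with the value $0$ at the root. We use the standard metric in these coordinates. Theorem 2 gives $\operatorname{Cov}z\preceq4\Phi\,\mathrm{Id}$. By (F1) we may take $\tau^2=C\Phi\log n$, so that

$$\operatorname{Var}g\le\tau^2\,\mathbb E|\nabla g|^2 . \tag{1.20}$$

Moreover, $|a_e|^2$ is at most four times the stretch of $e$. Therefore

$$\sum_e|a_e|\le m\log^{O(1)}n. \tag{1.21}$$

Next we rotate the coordinates to make all $a_e$ sparse. A similar use of trees appears in [KOSZ]. Order the tree edges by a heavy path decomposition, so that each path to the root is a union of $O(\log n)$ intervals. For an interval $P$, let $\chi_P$ have entries $\hat h_f$ on $P$ and $0$ elsewhere. Halve the full interval repeatedly. Whenever $P$ is split into $P_1$ and $P_2$, take a unit vector in the span of $\chi_{P_1}$ and $\chi_{P_2}$ that is orthogonal to $\chi_P$.

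These vectors, together with the normalized $\chi$ of the full interval, form an orthonormal basis. For any interval $P$, the vector $\chi_P$ has $O(\log n)$ nonzero coefficients in this basis. Since $x_i=\sum\hat h_fz_f$ over the path from $i$ to the root, each $x_i$ and each $s_e$ depends on at most $k=O(\log^2n)$ of the new coordinates.

*The spectral gap.* A bound of this kind for domains with smooth boundary is due to Eberle and Lörler [EL]. We give a direct proof for $Q$.

The billiard flow preserves the product of the uniform and the Gaussian measures, so its generator $G$ is skew-adjoint. Let $\mathcal P$ be the transition operator of the walk. Reversing velocities shows that $\mathcal P$ is self-adjoint. For a real function $f(x)$,

$$\langle f,\mathcal Pf\rangle=\langle f,(1-\tau G)^{-1}f\rangle=\langle f,(1-\tau^2G^2)^{-1}f\rangle\ge0 .$$

By the spectral theorem and Cauchy–Schwarz, every $g$ in the domain of $G$ satisfies

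$$\tau^2\langle f,Gg\rangle^2\le\langle f,f-\mathcal Pf\rangle\,\big(\|g\|^2+\tau^2\|Gg\|^2\big). \tag{1.22}$$

Suppose that $f$ has mean zero, and solve $\Delta\varphi=f$ in $Q$ with Neumann conditions. By convexity, $\varphi\in H^2(Q)$ and $\mathbb E\|\nabla^2\varphi\|_{HS}^2\le\|f\|^2$ [Gr, Ch. 3]. Take $g(x,v)=v\cdot\nabla\varphi(x)$. The Neumann condition makes $g$ unchanged by reflections, so $Gg=v^T\nabla^2\varphi\,v$. Averaging over the Gaussian velocity and using (1.20), we find

$$\langle f,Gg\rangle=\|f\|^2,\qquad\|Gg\|^2\le3\|f\|^2,\qquad\|g\|^2\le\tau^2\|f\|^2 .$$

Now (1.22) gives $\langle f,f-\mathcal Pf\rangle\ge\|f\|^2/4$, which proves (a).

*The cost of a step.* Put $U=n\Phi/\beta$. We may choose $\gamma=U^{-O(1)}$ and $v_0=O(\sqrt{\log U})$ so that, with probability at least $1-\beta$, the following holds throughout the step:

$$\text{at most one slack is at most }2\gamma,\text{ and every velocity coordinate is at most }v_0\text{ in modulus.} \tag{1.23}$$

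To see this, note that the speed is conserved. So, except with probability $\beta/3$, the duration and the rates of change of all slacks are at most some $U_1=U^{O(1)}$. Examine the trajectory at the multiples of $\gamma/U_1$ and at its final time. At each of these $O(U_1^2/\gamma)$ moments the state has the stationary law.

If two slacks are at most $3\gamma$, then so are two of the $n+1$ spacings of the sorted coordinates. This has probability $O(n^4\gamma^2)$ at a given moment. A union bound gives the first half of (1.23). Consecutive reflections occur at different facets, so they are then at least $2\gamma/U_1$ apart. Every velocity is therefore seen at one of the examined moments, and a Gaussian union bound gives the second half.

Store each coordinate as a linear function of time. Evaluating a slack or performing a reflection then costs $O(k)$. Under (1.23), the slack $s_e$ changes at rate at most $\kappa_e=v_0\sqrt k\,|a_e|$.

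Inspect every facet at the start. After an inspection that finds slack $s$, use a heap to schedule the next inspection of that facet after time $\max(s,\gamma)/(2\kappa_e)$. If $s>\gamma$, the facet cannot be reached before then. If $s\le\gamma$, call the facet *watched* until then, compute its exact hitting time, and perform the reflection if it occurs. Report failure if two facets are watched at once or a velocity coordinate exceeds $v_0$ in modulus. Neither happens under (1.23).

Until a failure the simulation is exact, and there is at most one reflection per inspection. Between two inspections of $e$, the quantity $\max(s_e,\gamma)$ grows by a factor of at most $3/2$. So the number of inspections of $e$ is at most

$$1+\int\frac{3\kappa_e\,dt}{\max(s_e,\gamma)},$$

the integral being taken over the whole step. By stationarity and (1.6), its mean is $1+O(\tau\kappa_ew^{-1}\log(1/\gamma))$. Sum over $e$ using (1.21). Recovering and sorting the $x_i$ costs a further $O(nk)$. This proves (b), after increasing the constant in $\Phi$. $\square$

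## 2. An application to the fluctuations of ranks and of random Lipschitz functions

When the facets of $Q$ are given by differences of coordinates, Theorem 2 bounds variances by electrical resistances.

Let $A$ be an arbitrary poset. Form a network from the covering pairs $(a,b)$ of weight at least $w$, with resistances $(r_b-r_a)^2$ and with $\hat0$ and $\hat1$ identified. Let $\mathcal R(i,j)$ be its effective resistance. Then, in a uniform linear extension,

$$\operatorname{Var}\big(\operatorname{rank}(j)-\operatorname{rank}(i)\big)\le\Phi(n,w)\,\mathcal R(i,j). \tag{2.1}$$

Indeed, a unit flow $(c_e)$ from $i$ to $j$ writes $X_j-X_i$ as a constant plus $\sum_ec_eh_es_e(X)$. Apply (1.3) and (1.2), and minimize over the flow. Then (2.1) follows, because the rank of $i$ is $n+1$ times the conditional mean of $X_i$ given the extension. By Remark 1, the network is connected for $w=1/(2\Delta)$ whenever each element of $A$ has at most $\Delta$ lower covers.

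The same argument applies to a question of Brascamp, Lieb and Lebowitz [BLL]. Consider the real functions on the vertices of a graph that vanish at a root and satisfy $|x_i-x_j|\le1$ on every edge. The uniform measure on these functions is known as the *hammock* model, and the question concerns the size of its fluctuations.

Miłoś and Peled [MiP] proved a logarithmic lower bound for the variance on the two-dimensional torus. The upper bounds of [BLL] and [MaP] require curvature of the interaction and do not apply to this model. We know of no earlier subpolynomial upper bound on a torus of fixed dimension.

**Theorem 3.** *Consider a connected simple graph with $n+1$ vertices and maximum degree $\Delta$. Let $\mathcal R$ be its effective resistance, with unit resistances on the edges. Then in the hammock model, for all vertices $a$ and $b$,*

$$\operatorname{Var}(X_a-X_b)\le(2^\Delta\log n)^{C\log\log n}\,\mathcal R(a,b).$$

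*In particular, on the tori $(\mathbb Z/\ell\mathbb Z)^d$ with fixed $d\ge2$, all these variances are at most $\exp\big(O((\log\log\ell)^2)\big)$.*

*Proof.* The polytope of Lipschitz functions is symmetric about $0$, so an edge $ij$ gives the slack $s=1-(x_i-x_j)$. We show that the density of $s$ at $0$ is at least $8^{-2\Delta}$. The law of the differences does not depend on the root, so take the root outside $\{i,j\}$.

The differences along the at most $2\Delta-1$ edges meeting $i$ or $j$ have a symmetric log-concave law on a subspace. Its density is nonincreasing along rays from $0$. By scaling, with probability at least $8^{-(2\Delta-1)}$ all these differences are at most $1/8$ in modulus. With at least this probability, then, the values at the other neighbours of $i$ and $j$ lie in a common interval $[y-\frac14,y+\frac14]$.

Fix such values of all the coordinates other than $x_i$ and $x_j$. The pair $(x_i,x_j)$ is then uniform in a polygon of area at most $4$. This polygon contains the segment

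$$x_j=x_i-1,\qquad y+\tfrac14\le x_i\le y+\tfrac34 .$$

So the conditional density of $s$ at $0$ is at least $1/8$, as required.

Thus each edge gives a facet of weight at least $8^{-2\Delta}$. Apply (1.3) with the unit electrical flow from $a$ to $b$ as the coefficients. For the last assertion, recall that the effective resistances on these tori are $O(\log\ell)$. $\square$
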